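# Hessian Coupling Determines the Iteration Complexity of Sign-Based Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign descent is a standard proxy for Adam in the study of Transformer optimization. Tomihari and Sato bounded its iteration complexity by $O(\Lambda_P\Delta/(P\varepsilon^2))$, where $\Lambda_P$ averages the norms of the Hessian blocks, $\Delta$ is the initial loss gap, and $P$ is the dimension. We show that the same update, with a constant learning rate followed by geometric decay, needs only
$$O\!\left(\frac{\Gamma\Delta}{P\varepsilon^2}+\log\Big(2+\frac{\Lambda_P\Delta}{P\varepsilon^2}\Big)\right)$$
iterations. Here $\Gamma=O(\Lambda_P)$ is the *Hessian coupling*, the distance from the Hessian to a cone of diagonally dominant matrices. It can be arbitrarily smaller than $\Lambda_P$. The result needs neither convexity nor a Lipschitz Hessian, and it extends to stochastic gradients. Both terms are optimal among deterministic gradient-only methods in every dimension. We also exhibit losses on which sign descent takes $O(\log P)$ steps, while gradient descent takes at least $P$ steps with any learning rates and momentum. Finally, for a Lipschitz, nearly block-diagonal Hessian, we give an accelerated method whose bound does not involve the norms of the Hessian blocks at all.

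## 1 Introduction

Adam usually trains Transformers faster than SGD, and sign descent reproduces much of this advantage (Kunstner et al., 2023). One explanation is that the curvature of the loss differs greatly between parameter blocks (Zhang et al., 2024).

Tomihari and Sato (2025) made this explanation quantitative. They assume that the Hessian is $\rho_H$-Lipschitz and within $\delta_D<\min(\Lambda_G,\Lambda_P)/3$ of its block-diagonal part. For small $\varepsilon$, their main theorem bounds the complexities of gradient descent and sign descent by
$$\frac{6\Lambda_G\Delta}{\zeta_0P\varepsilon^2}\qquad\text{and}\qquad\frac{6\Lambda_P\Delta}{\zeta_0P\varepsilon^2},\tag{1}$$
respectively. The quantities $\Lambda_G$ and $\Lambda_P$ average the block Hessian norms with weights given by squared gradient norms and by block sizes, and $\zeta_0\in(0,1)$ is a learning-rate parameter.

However, both bounds are linear in the curvature, so one sufficiently sharp block makes them large. Two upper bounds for different stationarity criteria also cannot show that one method is faster than the other.

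In this study, we show that sign descent pays only an additive logarithm for diagonally dominant curvature. Our contributions are as follows, and Table 1 compares them with earlier bounds.

- We replace $\Lambda_P$ in (1) by the coupling $\Gamma$, for the same update and without the Lipschitz, block-diagonal, or small-$\varepsilon$ conditions (Theorem 1). Theorem 4 is a stochastic version.
- We prove a matching lower bound (Theorem 2) and an exponential separation from gradient descent under a common criterion (Theorem 3).
- Under the Hessian assumptions of Tomihari and Sato, we show that a different first-order method achieves the accelerated $\varepsilon^{-7/4}$ rate with $\delta_D$ in place of the smoothness constant (Theorem 5).

**Table 1.** Numbers of gradient evaluations, up to constants. Here $\bar\varepsilon=\sqrt P\varepsilon$, $P\Lambda$ and $\beta$ are the $\ell_\infty$ and Euclidean smoothness constants, and $\Gamma\le\Lambda\le\Lambda_P+\delta_D$.

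| Result | Method | Criterion | Lipschitz Hessian | Bound |
|---|---|---|---|---|
| Tomihari and Sato (2025) | sign descent | $\ell_1$ | yes | $\Lambda_P\Delta/\bar\varepsilon^2$ |
| Balles et al. (2020); Tao et al. (2026) | sign descent | $\ell_1$ | no | $\Lambda\Delta/\bar\varepsilon^2$ |
| **Theorem 1** | sign descent | $\ell_1$ | no | $\Gamma\Delta/\bar\varepsilon^2+\log(2+\Lambda\Delta/\bar\varepsilon^2)$ |
| Li and Lin (2023) | restarted momentum | $\ell_2$ | yes | $\beta^{1/2}\rho_H^{1/4}\Delta/\bar\varepsilon^{7/4}$ |
| **Theorem 5** | block sketching | $\ell_2$ | yes | $\delta_D^{1/2}\rho_H^{1/4}\Delta/\bar\varepsilon^{7/4}$ + block-size terms |

## 2 Related work

**Sign-based optimization.** Bernstein et al. (2018) analyzed SignSGD under coordinate-wise smoothness. Balles et al. (2020) identified $\ell_\infty$-smoothness as the relevant condition and related it to diagonal concentration of the Hessian. Tao et al. (2026) proved that the resulting rate is tight for constant learning rates and separated SignSGD from constant-step SGD by a factor of the dimension. These bounds all grow linearly with the Hessian diagonal. Theorem 1 reduces this dependence to a logarithm.

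**Decaying learning rates.** Geometric decay for normalized updates goes back at least to Goffin (1977), and reducing the step after sign changes to Kesten (1958). Moulay et al. (2019) used sign descent as a dichotomy method. Ma et al. (2026) obtained condition-number-free rates for Muon on structured problems such as matrix factorization. Wen et al. (2024) explained stable-then-decay schedules by progress along a valley, followed by damping of the oscillation across it. Our analysis shares this intuition and turns it into a worst-case bound for general nonconvex losses. Its potential function is an $\ell_\infty$ version of the ball envelope of Gruntkowska et al. (2025), which the algorithm never computes.

**Acceleration under a Lipschitz Hessian.** The rate $\varepsilon^{-7/4}$ is attained by restarted momentum (Li and Lin, 2023) and by gradient descent with suitable steps (He and Jiang, 2026). It is optimal in high dimension (Zhou, 2026; Zhang et al., 2026). The closest work to Theorem 5 is Adil et al. (2025), who replace $\beta$ by the error of an approximate Hessian oracle. We construct such an oracle from gradients, using an operator-norm analysis of the Gaussian sketch of Amsel et al. (2024). Up to logarithms, Theorem 5 could then be deduced from their theorem. We give a direct proof using the online-to-nonconvex conversion (Cutkosky et al., 2023; Jiang et al., 2025) and lazy Hessian updates (Doikov et al., 2023).

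## 3 Preliminaries

### 3.1 Notation and setup

**Vectors and matrices.** We write $Q(x,r)=\{y:\|y-x\|_\infty\le r\}$, $\ln_+u=\max(\ln u,0)$, and $\|M\|_{\infty\to1}=\max_{\|v\|_\infty\le1}\|Mv\|_1$. The sign acts coordinate-wise, with $\operatorname{sign}(0)=0$.

**Parameter blocks.** The parameter $\theta\in\mathbb R^P$ has $B$ blocks of sizes $P_1,\dots,P_B$. The diagonal blocks of the Hessian are $[\nabla^2L]_b$, and $\nabla^2L_D$ is the block-diagonal matrix they form. Following Tomihari and Sato,
$$\Lambda_P=\sup_\theta\sum_b\frac{P_b}{P}\big\|[\nabla^2L(\theta)]_b\big\|_2 .$$

### 3.2 Optimization algorithms

**Sequences.** The gradient-based sequence is $\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t)$. The sign-based sequence is
$$\theta_{t+1}=\theta_t-\eta_ts_t,\qquad s_t\in\{-1,0,1\}^P,$$
where $s_t=\operatorname{sign}(\nabla L(\theta_t))$ in the deterministic setting. In the stochastic setting, $s_t$ is the sign of a gradient estimate.

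**Stable-then-decay schedule.** Given $\eta>0$, a switching time $t_*$, and a time scale $\omega\ge2$, we use
$$\eta_t=\eta\quad(t<t_*),\qquad \eta_t=\eta\,(1-1/\omega)^{t-t_*+1}\quad(t\ge t_*).\tag{2}$$

## 4 Main results

We first define the coupling and bound the complexity in terms of it. We then treat lower bounds, noise, and dense blocks. All proofs are in Appendix A.

### 4.1 Setting and assumptions

The following is assumed throughout.

**Assumption 1 (Bounded gap).** The loss $L:\mathbb R^P\to\mathbb R$ is twice continuously differentiable, and $L(\theta_0)-\inf L\le\Delta$ for some $\Delta>0$.

The Hessian assumptions of Tomihari and Sato are needed only for Theorem 5.

**Assumption 2 (Lipschitz, nearly block-diagonal Hessian).** The Hessian is $\rho_H$-Lipschitz in the Euclidean norms, with $\rho_H>0$, and $\|\nabla^2L-\nabla^2L_D\|_2\le\delta_D$ everywhere.

### 4.2 Hessian coupling and complexity measure

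**Definition 1 (Hessian coupling).** For an integer $k\ge1$, let $\mathcal K_k$ be the cone of symmetric matrices $A$ such that, for every $i$,
$$A_{ii}\ge0,\qquad\sum_{j\ne i}|A_{ij}|\le\frac{k-1}{k+1}A_{ii}.$$
Define
$$\Gamma_k=\frac1P\sup_\theta\min_{A\in\mathcal K_k}\|\nabla^2L(\theta)-A\|_{\infty\to1},\qquad\Lambda=\frac1P\sup_\theta\|\nabla^2L(\theta)\|_{\infty\to1}.$$

The cone $\mathcal K_1$ consists of the nonnegative diagonal matrices. Larger $k$ also admits off-diagonal entries that grow in proportion to the diagonal. The minimizing $A$ may vary with $\theta$ and is unknown to the algorithm.

An $n\times n$ matrix satisfies $\|M\|_{\infty\to1}\le n\|M\|_2$. If $\|\nabla^2L-\nabla^2L_D\|_2\le\delta_D$, applying this to each block and to the remainder gives
$$\Gamma_k\le\Gamma_1\le\Lambda\le\Lambda_P+\delta_D,\tag{3}$$
$$\Gamma_1\le\delta_D+\sup_\theta\sum_b\frac{P_b}{P}\min_{c\ge0}\big\|[\nabla^2L(\theta)]_b-cI\big\|_2.\tag{4}$$
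For a positive semidefinite block, the minimum in (4) is half the width of its spectrum. Differences in location between the block spectra therefore do not contribute.

**Definition 2 (Iteration complexity; Tomihari and Sato, 2025).** In the deterministic setting, $\mathcal T_\varepsilon^{(q)}$ is the first $t$ with $\|\nabla L(\theta_t)\|_q\le P^{1/q}\varepsilon$. In the stochastic setting, it is the first $t$ with
$$\mathbb P\big(\forall u\le t:\ \|\nabla L(\theta_u)\|_q\ge P^{1/q}\varepsilon\big)\le\tfrac12 .$$

The criterion for $q=2$ implies the one for $q=1$. In (1), the first bound uses $q=2$ and the second uses $q=1$.

### 4.3 Complexity bound

The switching time is read from the observed gradients. For $t\ge k^2$, let $I_t$ be the set of coordinates on which $s_{t-k^2},\dots,s_t$ have the same nonzero value, and put
$$W_t=\sum_{i\in I_t}|\nabla L(\theta_t)_i|.$$
This is the gradient mass on the coordinates that are not oscillating.

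**Theorem 1 (Deterministic setting).** *Let $\Lambda<\infty$, $\varepsilon>0$, $k\ge1$, and $\gamma>0$ with $\gamma\ge\Gamma_k$. Run the sign-based sequence with schedule (2) and*
$$\eta=\frac{\varepsilon}{44k^6\gamma},\qquad\omega=k^3+1,\qquad t_*=\min\{t\ge k^2:W_t\le\tfrac34P\varepsilon\}.$$
*Then*
$$\mathcal T^{(1)}_\varepsilon\le\frac{88k^6\gamma\Delta}{P\varepsilon^2}+(k^3+1)\ln_+\frac\Lambda\gamma+k^2+2.\tag{5}$$
*Moreover, $\|\nabla L(\theta_t)\|_1\le P\varepsilon$ for every $t$ at least the right-hand side of (5).*

The schedule is nonincreasing and does not use $\Lambda$. For fixed $k$, the choice $\gamma=\max(\Gamma_k,P\varepsilon^2/\Delta)$ gives
$$\mathcal T^{(1)}_\varepsilon=O\!\left(\frac{\Gamma_k\Delta}{P\varepsilon^2}+\ln\Big(2+\frac{\Lambda\Delta}{P\varepsilon^2}\Big)\right).\tag{6}$$

**Connection to Tomihari and Sato (2025).** Their condition $\delta_D<\Lambda_P/3$ and (3) give $\Gamma_1\le\Lambda\le\frac43\Lambda_P$. Thus (5), with $k=1$ and $\gamma=\frac43\Lambda_P$, recovers their sign-based bound up to absolute constants. The gain from a smaller $\gamma$ is unbounded. For example, adding any convex separable $C^2$ function to $L$ cannot increase $\Gamma_k$, but can make $\Lambda_P$ arbitrarily large.

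We work on $\mathbb R^P$ for simplicity. The suprema and the infimum may be restricted to a fine-tuning region, provided that it contains the cubes $Q(\theta_t,2k^3\eta)$.

### 4.4 Lower bounds

A *deterministic gradient-only method* starts at $\theta_0=0$ and chooses each iterate as an arbitrary function of the gradients at the earlier iterates.

**Theorem 2 (Optimality).** *Let $0\le\gamma\le\bar\Lambda$ and $\bar\Lambda,\Delta,\varepsilon>0$. Consider the losses satisfying Assumption 1 with $\Gamma_1\le\gamma$ and $\Lambda\le\bar\Lambda$.*

1. *For every $P$ and every deterministic gradient-only method, some such loss has*
$$\mathcal T^{(1)}_\varepsilon\ge\max\left\{\Big\lfloor\frac{\gamma\Delta}{8P\varepsilon^2}\Big\rfloor,\ \Big\lfloor\log_2\frac{\bar\Lambda\Delta}{16P\varepsilon^2}\Big\rfloor\right\}.$$
2. *For every value of $\bar\varepsilon=\sqrt P\varepsilon$, there is a dimension $P$ in which $\Omega(\gamma\Delta/\bar\varepsilon^2)$ queries are needed even by randomized methods that observe function values and all derivatives.*

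Hence, for fixed $k$ and $\bar\Lambda\Delta\ge32P\varepsilon^2$, the bound (6) is the minimax complexity of deterministic gradient-only methods, up to constants.

**Theorem 3 (Exponential separation).** *For every $P$ and $\varepsilon>0$, there is a convex quadratic loss with diagonal Hessian for which the following hold from $\theta_0=0$.*

1. *Every sequence with $\theta_{t+1}\in\operatorname{span}\{\nabla L(\theta_0),\dots,\nabla L(\theta_t)\}$ has $\mathcal T^{(2)}_\varepsilon\ge\mathcal T^{(1)}_\varepsilon\ge P$.*
2. *The sequence of Theorem 1, with $k=1$ and a suitable $\gamma$, has $\mathcal T^{(1)}_\varepsilon\le97+6\ln P$.*

The first statement covers the gradient-based sequence with arbitrary learning rates, momentum, and norm clipping. The gradient-based half of (1) therefore admits no improvement of the form (6).

### 4.5 Stochastic setting

Noise enters only through the gradient mass that receives an incorrect sign:
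$$\nu_t=\sum_i m_{t,i},\qquad m_{t,i}=|\nabla L(\theta_t)_i|\,\mathbf 1\big[s_{t,i}\ne\operatorname{sign}(\nabla L(\theta_t)_i)\big].$$

**Theorem 4 (Stochastic setting).** *Let $\Lambda,\varepsilon,k,\gamma$ be as in Theorem 1, and set*
$$\omega=k+1,\quad\eta=\frac{\varepsilon}{20\omega^2\gamma},\quad N=\Big\lceil\frac{100\omega^2\gamma\Delta}{P\varepsilon^2}\Big\rceil,\quad K=1+\Big\lfloor\omega\ln_+\frac\Lambda\gamma\Big\rfloor.$$
*Use schedule (2), with $t_*$ uniform on $\{1,\dots,N\}$ and independent of the constant-rate run. Suppose that the expectation of $\nu_t$ given the past is at most $P\varepsilon/80$ in the constant phase and at most $P\varepsilon/(80K)$ in the decay phase. Then*
$$\mathbb E\|\nabla L(\theta_{t_*+K})\|_1\le\tfrac12P\varepsilon,\qquad\mathcal T^{(1)}_\varepsilon\le N+K.$$

**Additive noise.** Suppose that independent unbiased gradient samples have coordinate variances at most $\sigma_2|\nabla L(\theta)_i|^2+\tau_2$, as in Tomihari and Sato. The quantity $m_{t,i}$ never exceeds the estimation error in coordinate $i$. When $\sigma_2=0$, a batch of size $n$ therefore gives $\mathbb E\nu_t\le P\sqrt{\tau_2/n}$. For fixed $k$, the total number of samples is
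$$O\!\left(\Big(1+\frac{\tau_2}{\varepsilon^2}\Big)\Big(\frac{\gamma\Delta}{P\varepsilon^2}+K^3\Big)\right).$$
The corresponding bound of Tao et al. (2026) has $\Lambda$ in place of $\gamma$ in the leading term.

**Relative noise.** When $\sigma_2>0$, a target $\mathbb E\nu_t\le Pa$ is met by a coordinate-wise median of batch means. Take an odd number $M$ of batches, each of size at least $\max(8\sigma_2,32\tau_2/a^2)$. On a coordinate with gradient magnitude at least $a/2$, each mean has the wrong sign with probability at most $1/4$, by Chebyshev's inequality. The median then errs with probability at most $e^{-M/8}$, by Hoeffding's inequality. Along the run,
$$\|\nabla L(\theta_t)\|_1/P\le\bar G:=\|\nabla L(\theta_0)\|_1/P+\Lambda\eta(N+K),$$
so $M\ge8\ln_+(2\bar G/a)$ suffices.

These batch sizes take the place of the sign-reliability assumption of Tomihari and Sato. We do not claim Theorem 4 for a fixed batch size under that assumption alone.

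### 4.6 Dense parameter blocks

If the blocks are dense and ill-conditioned, $\Gamma_k$ can be comparable to $\Lambda_P$. Under Assumption 2, a different method still avoids the block curvature.

**Theorem 5 (Block setting).** *Let Assumption 2 hold, put $\bar\varepsilon=\sqrt P\varepsilon$, and suppose that $X:=\Delta\rho_H^{1/2}\bar\varepsilon^{-3/2}\ge1$. There is a randomized gradient-only method that, with probability at least $3/4$, finds $\theta$ with $\|\nabla L(\theta)\|_2\le\bar\varepsilon$ in*
$$O\!\left(\frac{\Delta\,\delta_D^{1/2}\rho_H^{1/4}}{\bar\varepsilon^{7/4}}+\frac{\Delta\,p^{1/3}\rho_H^{1/2}}{\bar\varepsilon^{3/2}}+p\right),\qquad p=\max_bP_b+\ln(BX),\tag{7}$$
*gradient evaluations.*

The output meets both stationarity criteria, and (7) contains none of $\Lambda_G$, $\Lambda_P$, or $\beta$. One may always take $\delta_D\le2\beta$. The bound counts gradients only: the method also stores Hessian blocks and solves trust-region subproblems.

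**The first term is a lower bound in high dimension.** Zhang et al. (2026, Theorem 3.1) prove the following for absolute constants $c,C>0$. If $\bar\varepsilon\le c\beta^2/\rho_H$ and $X\ge C$, then in sufficiently high dimension, randomized first-order methods need $\Omega(\Delta\beta^{1/2}\rho_H^{1/4}\bar\varepsilon^{-7/4})$ queries to succeed with probability $2/3$ on losses with gap $\Delta$, $\beta$-Lipschitz gradient, and $\rho_H$-Lipschitz Hessian. For $\beta=\delta_D/2$, these losses satisfy Assumption 2 for every partition. We make no optimality claim for the other terms of (7).

## 5 Case study: quadratic models

**Heterogeneous blocks.** Zhang et al. (2024) and Tomihari and Sato study a quadratic with three rotated blocks whose spectra are $\{1,2,3\}$, $\{99,100,101\}$, and $\{4998,4999,5000\}$. Here $\Lambda_G\approx5000$ and $\Lambda_P=5104/3$, while (4) gives $\Gamma_1\le1$. The sign-based bound in (1) is at least $10208\,\Delta/(P\varepsilon^2)$. The bound (5) is at most $88\,\Delta/(P\varepsilon^2)+18$. Adding any nonconvex term with Hessian norm at most one raises $\Gamma_1$ by at most one.

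**The change of learning rate is necessary.** Let $L(x,y)=(ax^2+y^2)/2$ with $a\ge1$, singleton blocks, and initial point $(0,4\varepsilon)$. The learning rates behind (1) satisfy $\eta_t\le\|\nabla L(\theta_t)\|_1/(P\Lambda_P)$. Each step therefore shrinks $y$ by a fraction at most $1/(a+1)$, and $\mathcal T^{(1)}_\varepsilon\ge(a+1)/2$. Since $\Gamma_1=0$, the bound (6) is $O(\ln(2+a))$.

## 6 Conclusion

With a stable-then-decay schedule, the complexity of sign descent is linear in the Hessian coupling and logarithmic in the remaining curvature. This dependence is optimal for deterministic gradient-only methods, and no learning rate gives it to gradient descent. Under a Lipschitz Hessian, block sketching leaves only the coupling between blocks in the leading term. Our results are theoretical, and the size of $\Gamma_k/\Lambda_P$ in trained Transformers remains to be measured.

## Appendix A. Proof

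### A.1 Proof intuition

A learning rate of order $\varepsilon/\gamma$ can be far too large for the loss to decrease, because sharp coordinates overshoot. We instead follow the minimum of the loss over a small cube around the iterate. This potential decreases until the cube contains a nearly stationary point.

The decay phase then acts as a simultaneous bisection of all coordinates. Each smaller cube still contains a nearly stationary point, and the errors caused by coupling form a geometric series. The constant $\Lambda$ is used only once, to pass from that point to the center of the last cube.

### A.2 Technical lemmas

Fix $k$ and $\gamma>0$ with $\gamma\ge\Gamma_k$, and put $\alpha=(k-1)/(k+1)$. Lemmas 2 and 3 hold for arbitrary $s_t\in\{-1,0,1\}^P$, with $m_{t,i}$ and $\nu_t$ as in Section 4.5.

**Lemma 1 (Gradient comparison).** *Let $x,y\in\mathbb R^P$ and $d=x-y$. There is a vector $e$ with $\|e\|_1\le P\gamma\|d\|_\infty$ such that:*

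*(a) If $\sigma\in\{\pm1\}$ and $\sigma d_i\ge\alpha\|d\|_\infty$, then $\sigma\nabla L(x)_i\ge\sigma\nabla L(y)_i-|e_i|$.*

*(b) If $\sigma\in\{\pm1\}^P$ and $\sigma_id_i\ge0$ for all $i$, then $\sigma^\top\nabla L(x)\ge\sigma^\top\nabla L(y)-P\gamma\|d\|_\infty$.*

*(c) $L(x)\ge L(y)+\nabla L(y)^\top d-\frac12P\gamma\|d\|_\infty^2$.*

*Proof.* The set $\mathcal K_k+\{E:\|E\|_{\infty\to1}\le P\gamma\}$ is closed and convex, and it contains every Hessian. It therefore contains $\int_0^1\nabla^2L(y+ud)\,du$. Hence $\nabla L(x)-\nabla L(y)=Ad+e$ with $A\in\mathcal K_k$ and $\|e\|_1\le P\gamma\|d\|_\infty$.

For (a), we have $\sigma(Ad)_i\ge A_{ii}(\sigma d_i-\alpha\|d\|_\infty)\ge0$.

For (b), symmetry gives $\sigma^\top Ad=\sum_i|d_i|\sigma_i(A\sigma)_i$, and $\sigma_i(A\sigma)_i\ge(1-\alpha)A_{ii}\ge0$.

For (c), decompose the average $2\int_0^1(1-u)\nabla^2L(y+ud)\,du$ in Taylor's formula in the same way. Matrices in $\mathcal K_k$ are positive semidefinite by Gershgorin's theorem. ∎

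We will also use the optimality condition on a cube. If $y$ minimizes $L$ on $Q(x,r)$, then
$$\nabla L(y)_i\ne0\quad\Longrightarrow\quad x_i-y_i=r\operatorname{sign}(\nabla L(y)_i).\tag{8}$$

**Lemma 2 (Constant phase).** *Suppose that $\eta_t=\eta$ for $t<N$, and let $G_t=\min_{y\in Q(\theta_t,k\eta)}\|\nabla L(y)\|_1$. Then*
$$\frac1N\sum_{t=1}^NG_t\le\frac{\Delta}{N\eta}+\Big(2(k+1)^2+\frac12\Big)P\gamma\eta+\frac2N\sum_{t=0}^{N-1}\nu_t.$$

*Proof.* Let $y_t$ minimize $L$ on $Q(\theta_t,k\eta)$. Fix $t<N$, and put $v=\nabla L(y_{t+1})$ and $\sigma=\operatorname{sign}(v)$. We have $\|\theta_t-y_{t+1}\|_\infty\le(k+1)\eta$. If $v_i\ne0$, then (8) gives
$$\sigma_i(\theta_t-y_{t+1})_i=k\eta+\eta\sigma_is_{t,i}\ge(k-1)\eta=\alpha(k+1)\eta.$$
By Lemma 1(a), there is $e$ with $\|e\|_1\le(k+1)P\gamma\eta$ such that $\sigma_i\nabla L(\theta_t)_i\ge|v_i|-|e_i|$ for all these $i$.

Suppose also that $s_{t,i}\ne\sigma_i$. Then either $\sigma_i\nabla L(\theta_t)_i\le0$, or $s_{t,i}$ differs from the true sign. In both cases $\sigma_i\nabla L(\theta_t)_i\le m_{t,i}$, so $|v_i|\le|e_i|+m_{t,i}$. Consequently,
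$$v^\top s_t\ge\|v\|_1-2(k+1)P\gamma\eta-2\nu_t.$$

By (8), $v^\top(\theta_{t+1}-y_{t+1})=k\eta\|v\|_1$. Also $v^\top(y_t-\theta_t)\ge-k\eta\|v\|_1$. Therefore $v^\top(y_t-y_{t+1})\ge\eta v^\top s_t$. Since $\|y_t-y_{t+1}\|_\infty\le(2k+1)\eta$, Lemma 1(c) yields
$$L(y_t)-L(y_{t+1})\ge\eta\|v\|_1-\Big(2(k+1)+\frac{(2k+1)^2}2\Big)P\gamma\eta^2-2\eta\nu_t.$$
The coefficient in parentheses equals $2(k+1)^2+\frac12$, and $\|v\|_1\ge G_{t+1}$. Sum over $t$ and use $L(y_0)-L(y_N)\le L(\theta_0)-\inf L\le\Delta$. ∎

**Lemma 3 (Decay phase).** *Use schedule (2) with $\omega\ge k+1$. For every $y\in Q(\theta_{t_*},(\omega-1)\eta)$ and every integer $K\ge\omega\ln_+(\Lambda/\gamma)$,*
$$\|\nabla L(\theta_{t_*+K})\|_1\le\|\nabla L(y)\|_1+(2\omega^2+\omega-3)P\gamma\eta+2\sum_{t=t_*}^{t_*+K-1}\nu_t.$$

*Proof.* For $t\ge t_*$, put $r_t=\omega\eta_t$ and $Q_t=Q(\theta_t,r_t)$. Then $r_{t_*}=(\omega-1)\eta$ and $r_{t+1}=r_t-\eta_t$, so $Q_{t+1}\subseteq Q_t$.

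Let $z\in Q_t$, and let $z'$ be its coordinate-wise projection onto $Q_{t+1}$. Then $\|z-z'\|_\infty\le2\eta_t$. We claim that
$$\|\nabla L(z')\|_1\le\|\nabla L(z)\|_1+2P\gamma(r_t+\eta_t)+2\nu_t.\tag{9}$$

For a coordinate with $z_i\ne z_i'$, put $\sigma_i=\operatorname{sign}(z_i-z_i')$. The point $z_i'$ is the corresponding endpoint of the new interval, so
$$\sigma_i(z'-\theta_t)_i=r_t-\eta_t-\eta_t\sigma_is_{t,i}.$$
This number is smaller than $\sigma_i(z-\theta_t)_i\le r_t$, which forces $s_{t,i}\ne-\sigma_i$. Hence $\sigma_i\nabla L(\theta_t)_i\ge-m_{t,i}$.

The same number is at least $(1-2/\omega)r_t\ge\alpha r_t\ge\alpha\|z'-\theta_t\|_\infty$. Lemma 1(a), applied to $z'$ and $\theta_t$, gives $e$ with $\|e\|_1\le P\gamma r_t$ and $\sigma_i\nabla L(z')_i\ge-m_{t,i}-|e_i|$. Thus
$$|\nabla L(z')_i|\le\sigma_i\nabla L(z')_i+2m_{t,i}+2|e_i|.$$

On the remaining coordinates, choose $\sigma_i\in\{\pm1\}$ with $\sigma_i\nabla L(z')_i=|\nabla L(z')_i|$. Summing over all coordinates gives
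$$\|\nabla L(z')\|_1\le\sigma^\top\nabla L(z')+2\nu_t+2P\gamma r_t.$$
Since $\sigma_i(z-z')_i\ge0$ for every $i$, Lemma 1(b) gives $\sigma^\top\nabla L(z')\le\|\nabla L(z)\|_1+2P\gamma\eta_t$. This proves (9).

Apply (9) $K$ times, starting from $y$. The coupling errors sum to at most
$$2P\gamma(\omega+1)\sum_{t\ge t_*}\eta_t=2(\omega^2-1)P\gamma\eta.$$
The resulting point is within $r_{t_*+K}\le(\omega-1)\eta\exp(-K/\omega)$ of $\theta_{t_*+K}$ in $\ell_\infty$. The gradients at these two points therefore differ in $\ell_1$ by at most $P\Lambda r_{t_*+K}\le(\omega-1)P\gamma\eta$. ∎

### A.3 Proof of Theorem 1

Here $\nu_t=0$ and $11k^6P\gamma\eta=P\varepsilon/4$.

**The switch occurs early.** Consider the sequence with constant rate $\eta$, which agrees with the actual sequence through time $t_*$. Fix $t\ge k^2$ and let $y\in Q(\theta_{t-k^2},k\eta)$ attain $G_{t-k^2}$. Then $\|y-\theta_t\|_\infty\le(k^2+k)\eta$.

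A coordinate $i\in I_t$ with common sign $\sigma_i$ has moved by $-k^2\eta\sigma_i$ since time $t-k^2$. Thus
$$\sigma_i(y-\theta_t)_i\ge(k^2-k)\eta=\alpha(k^2+k)\eta.$$
Lemma 1(a) gives $|\nabla L(\theta_t)_i|\le|\nabla L(y)_i|+|e_i|$ on $I_t$, and hence
$$W_t\le G_{t-k^2}+(k^2+k)P\gamma\eta.$$
Take $N=\lceil88k^6\gamma\Delta/(P\varepsilon^2)\rceil$. Since $2(k+1)^2+\frac12+k^2+k\le11k^6$, Lemma 2 implies
$$\frac1N\sum_{t=1}^NW_{t+k^2}\le\frac{\Delta}{N\eta}+11k^6P\gamma\eta\le\frac34P\varepsilon.$$
Therefore $t_*\le N+k^2$.

**A nearly stationary point is close at the switch.** Let $y$ minimize $L$ on $Q(\theta_{t_*},k^3\eta)$, and put $v=\nabla L(y)$ and $\sigma=\operatorname{sign}(v)$. For $t_*-k^2\le u\le t_*$, we have $\|\theta_u-y\|_\infty\le(k^3+k^2)\eta$. If $v_i\ne0$, then (8) gives
$$\sigma_i(\theta_u-y)_i\ge(k^3-k^2)\eta=\alpha(k^3+k^2)\eta.$$
By Lemma 1(a), $\sigma_i\nabla L(\theta_u)_i\ge|v_i|-|e^u_i|$, where $\|e^u\|_1\le(k^3+k^2)P\gamma\eta$.

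If $i\in I_{t_*}$, taking $u=t_*$ gives $|v_i|\le|\nabla L(\theta_{t_*})_i|+|e^{t_*}_i|$. Otherwise, some $u$ in the window has $\sigma_i\nabla L(\theta_u)_i\le0$, and then $|v_i|\le|e_i^u|$. Summing over $i$,
$$\|v\|_1\le W_{t_*}+(k^2+1)(k^3+k^2)P\gamma\eta\le\tfrac34P\varepsilon+4k^6P\gamma\eta.$$

**The decay reaches the target.** For $\omega=k^3+1$, we have $y\in Q(\theta_{t_*},(\omega-1)\eta)$ and $2\omega^2+\omega-3=2k^6+5k^3\le7k^6$. For every $t\ge t_*+\omega\ln_+(\Lambda/\gamma)$, Lemma 3 gives
$$\|\nabla L(\theta_t)\|_1\le\tfrac34P\varepsilon+11k^6P\gamma\eta=P\varepsilon.$$
Together with $t_*\le N+k^2$, this proves the theorem. ∎

### A.4 Proof of Theorem 2

The first two arguments adapt the resisting oracles of Chewi et al. (2023) and Nemirovski and Yudin (1983). In each, we may assume $n\ge1$.

**The coupling term.** Let $n=\lfloor\gamma\Delta/(8P\varepsilon^2)\rfloor$, and answer each of the first $n$ queries with $-2\varepsilon\mathbf 1$. Let $Z_i$ be the set of $i$-th coordinates of these queries. The function
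$$u\mapsto\min\big\{2\varepsilon,\ \max(0,\,3\varepsilon-\gamma\operatorname{dist}(u,Z_i))\big\}$$
is nonnegative and $\gamma$-Lipschitz, and it equals $2\varepsilon$ within distance $\varepsilon/\gamma$ of $Z_i$. It is a maximum of at most $n$ trapezoids, each of area $8\varepsilon^2/\gamma$.

Let $\psi_i$ be its convolution with a smooth probability density supported on $[-\varepsilon/\gamma,\varepsilon/\gamma]$, and set $L(\theta)=-\sum_i\int_0^{\theta_i}\psi_i$. This loss agrees with all the answers, has $\Gamma_1\le\Lambda\le\gamma$, and has gap at most $8nP\varepsilon^2/\gamma\le\Delta$. Each of the first $n$ iterates has $\|\nabla L\|_1=2P\varepsilon$.

**The logarithmic term.** Let $n=\lfloor\log_2(\bar\Lambda\Delta/(16P\varepsilon^2))\rfloor$ and $a=\Delta/(2P\varepsilon)$. Keep one interval for each coordinate, initially $[0,a]$. If the queried coordinate is at most the midpoint, answer $-2\varepsilon$ and keep the right half. Otherwise, answer $2\varepsilon$ and keep the left half.

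After $n$ queries, each interval has length $a2^{-n}$. Choose a smooth nondecreasing $\phi_i'$ that equals $-2\varepsilon$ up to the left endpoint and $2\varepsilon$ from the right endpoint on, with $\phi_i''\le8\varepsilon2^n/a\le\bar\Lambda$. The loss $L=\sum_i\phi_i(\theta_i)$ agrees with all the answers. It has $\Gamma_1=0$, $\Lambda\le\bar\Lambda$, and gap at most $2P\varepsilon a=\Delta$. Again, $\|\nabla L\|_1=2P\varepsilon$ at the first $n$ iterates.

**Randomized methods.** We use the following result of Carmon et al. (2020, Theorem 2 with $p=1$). In a sufficiently large dimension $d$, any randomized method with access to values and all derivatives needs $\Omega(\gamma\Delta/\xi^2)$ queries to reach $\|\nabla f\|_2\le\xi$ with probability $1/2$, for some smooth $f$ with $\gamma$-Lipschitz gradient and gap at most $\Delta$.

Take $\xi=\sqrt2\,\bar\varepsilon$ and $P=2^d$. Let the columns of $U\in\mathbb R^{d\times P}$ be all the sign vectors divided by $\sqrt P$, so that $UU^\top=I$. The loss $L(\theta)=f(U\theta)$ has $\Gamma_1\le\Lambda\le\gamma$, and one query to $f$ answers one query to $L$. Khintchine's inequality gives $\|U^\top v\|_1\ge\sqrt{P/2}\,\|v\|_2$. Hence $\|\nabla L(\theta)\|_1\le P\varepsilon$ implies $\|\nabla f(U\theta)\|_2\le\xi$, and the lower bound transfers to $L$. ∎

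### A.5 Proof of Theorem 3

We use the classical polynomial method with Chebyshev nodes. Put $\mu_j=\sin^2(j\pi/(2P))$ and
$$L(\theta)=\sum_{j=1}^P\big(\tfrac12\mu_j\theta_j^2+4P\varepsilon\,\theta_j\big).$$
By induction, a sequence satisfying the span condition has $\nabla L(\theta_t)_j=4P\varepsilon\,q_t(\mu_j)$ for a polynomial $q_t$ of degree at most $t$ with $q_t(0)=1$.

For $t<P$, the function $j\mapsto q_t(\mu_j)$ is a linear combination of $\cos(lj\pi/P)$ with $0\le l<P$. Each of these is orthogonal to $(-1)^j$ on $\{0,\dots,2P-1\}$, so $\sum_{j=0}^{2P-1}(-1)^jq_t(\mu_j)=0$. Since $\mu_0=0$ and $\mu_{2P-j}=\mu_j$, we get $1\le2\sum_{j=1}^P|q_t(\mu_j)|$. Thus $\|\nabla L(\theta_t)\|_1\ge2P\varepsilon$ for all $t<P$.

On the other hand, $\Gamma_1=0$, $\Lambda\le1$, and $\mu_j\ge j^2/P^2$ for $1\le j\le P$. The gap is
$$8P^2\varepsilon^2\sum_{j=1}^P\mu_j^{-1}\le14P^4\varepsilon^2.$$
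Theorem 1 with $k=1$ and $\gamma=1/(14P^3)$ gives $\mathcal T^{(1)}_\varepsilon\le91+2\ln(14P^3)\le97+6\ln P$. ∎

### A.6 Proof of Theorem 4

Generate $N$ constant-rate steps, and start the decay from the independently chosen time $t_*$. Then $\mathbb EG_{t_*}=\frac1N\sum_{t=1}^N\mathbb EG_t$. Since $\omega-1=k$, Lemma 3 applies to a point attaining $G_{t_*}$. Combining it with Lemma 2 gives
$$\frac{\mathbb E\|\nabla L(\theta_{t_*+K})\|_1}{P}\le\frac{\Delta}{PN\eta}+\Big(4\omega^2+\omega-\frac52\Big)\gamma\eta+\frac{\varepsilon}{40}+\frac{\varepsilon}{40}.$$
Because $\omega\ge2$, the coefficient in parentheses is at most $\frac92\omega^2$. The right-hand side is thus at most $(\frac15+\frac9{40}+\frac1{20})\varepsilon<\varepsilon/2$. Markov's inequality and $t_*\le N$ complete the proof. ∎

### A.7 Proof of Theorem 5

In this subsection, all norms are Euclidean or spectral, and $\rho=\rho_H$. Set
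$$R=\sqrt{\bar\varepsilon/\rho},\qquad J=\lfloor5X\rfloor+1,\qquad m=\max\{16\max_bP_b,\ \lceil32\ln(16BJ)\rceil\},$$
$$n=\lceil m^{2/3}\rceil,\qquad\ell=4\delta_D+(n+1)\rho R,\qquad T=\big\lceil\sqrt{2\ell R/\bar\varepsilon}\big\rceil,\qquad D=R/T.$$
The method runs at most $J$ episodes. It computes a Hessian estimate $A$ at the start and again after every $n$ episodes.

**Estimating the Hessian.** At the current point $x$, write $H=\nabla^2L(x)$ and $E=H-\nabla^2L_D(x)$. Draw a standard Gaussian matrix $S\in\mathbb R^{P\times m}$. Let $Y$ have columns
$$\frac{\nabla L(x+hS_{:,j})-\nabla L(x)}{h},\qquad h=\frac{R}{\max_j\|S_{:,j}\|^2}.$$
This takes $m+1$ gradients. We have $Y=HS+Z$, where each column of $Z$ has norm at most $\rho R/2$. Hence $\|Z\|\le\sqrt m\,\rho R/2$.

Let a subscript $b$ select the rows of block $b$, and let $S_b^+$ be the pseudoinverse of $S_b$. Define $A$ as the block-diagonal matrix whose blocks are the symmetric parts of $Y_bS_b^+$. Almost surely $S_bS_b^+=I$, so
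$$Y_bS_b^+-[H]_b=(E_bS+Z_b)S_b^+.$$
Choose $U_b\in\mathbb R^{P_b\times P}$ with orthonormal rows whose span contains the rows of $E_b$. Then $\|E_bS\|\le\delta_D\|U_bS\|$, and both $U_bS$ and $S_b$ are standard Gaussian $P_b\times m$ matrices.

With probability at least $1-2e^{-u^2/2}$, all singular values of such a matrix lie within $\sqrt{P_b}+u$ of $\sqrt m$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=\sqrt m/4$. Except with probability $4Be^{-m/32}\le1/(4J)$, every block has $\|U_bS\|\le\frac32\sqrt m$ and $\|S_b^+\|\le2/\sqrt m$. Each block error is then at most $3\delta_D+\rho R$, and so
$$\|A-H\|\le4\delta_D+\rho R.\tag{10}$$
Each estimate uses fresh randomness, and there are at most $J$ estimates. With probability at least $3/4$, all of them satisfy (10). We work on this event.

**One episode.** Start from the current point $x_0$, with $u_0=0$, and let $\mathcal B=\{d:\|d\|\le D\}$. For $j=1,\dots,T$, compute
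$$f_j=\nabla L(x_{j-1}+u_{j-1}/2),$$
$$d_j\in\arg\min_{d\in\mathcal B}\Big\{f_j^\top d+\tfrac14(d-u_{j-1})^\top A(d-u_{j-1})+\tfrac\ell2\|d-u_{j-1}\|^2\Big\},$$
$$w_j=x_{j-1}+d_j/2,\qquad g_j=\nabla L(w_j),\qquad x_j=x_{j-1}+d_j,\qquad u_j=\Pi_{\mathcal B}(u_{j-1}-g_j/\ell),$$
where $\Pi_{\mathcal B}$ is the Euclidean projection. Let $\bar w$ and $\bar g$ be the averages of the $w_j$ and $g_j$. Return $\bar w$ if $\|\nabla L(\bar w)\|\le\bar\varepsilon$. Otherwise, start the next episode at $x_T$.

**A regret bound.** An episode stays within distance $R$ of its starting point. It therefore stays in the ball of radius $nR$ around the point where $A$ was computed. By (10), $\|\nabla^2L-A\|\le\ell$ on this ball. For $\tilde g_j=f_j+\frac12A(d_j-u_{j-1})$, it follows that $\|g_j-\tilde g_j\|\le\frac\ell2\|d_j-u_{j-1}\|$.

For $z\in\mathcal B$, the first-order optimality conditions for $u_j$ and $d_j$, and this estimate, give respectively
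$$g_j^\top(u_j-z)\le\tfrac\ell2\big(\|u_{j-1}-z\|^2-\|u_j-z\|^2-\|u_j-u_{j-1}\|^2\big),$$
$$\tilde g_j^\top(d_j-u_j)\le\tfrac\ell2\big(\|u_j-u_{j-1}\|^2-\|d_j-u_j\|^2-\|d_j-u_{j-1}\|^2\big),$$
$$(g_j-\tilde g_j)^\top(d_j-u_j)\le\tfrac\ell2\big(\|d_j-u_j\|^2+\|d_j-u_{j-1}\|^2\big).$$
Add the three inequalities, sum over $j$, and choose $z$ to minimize $\bar g^\top z$ on $\mathcal B$. This gives
$$\sum_{j=1}^Tg_j^\top d_j\le-R\|\bar g\|+\tfrac12\ell D^2\le-R\|\bar g\|+\tfrac14\bar\varepsilon R.$$

**Decrease of the loss.** Taylor expansion at $w_j$ gives $L(x_j)-L(x_{j-1})\le g_j^\top d_j+\rho D^3/24$. Next expand each $g_j$ at $\bar w$. The linear terms average to zero and $\|w_j-\bar w\|\le R$, so $\|\bar g-\nabla L(\bar w)\|\le\rho R^2/2=\bar\varepsilon/2$.

An episode that does not return therefore has $\|\bar g\|>\bar\varepsilon/2$, and
$$L(x_T)-L(x_0)\le\Big(-\frac12+\frac14+\frac1{24}\Big)\bar\varepsilon R\le-\frac{\bar\varepsilon R}5=-\frac{\Delta}{5X}.$$
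Since $J>5X$, one of the $J$ episodes returns.

**Counting gradients.** The total is at most $J(2T+1)+(m+1)\lceil J/n\rceil$. We have $J\le6X$, $m=O(p)$, and $T=O\big(\delta_D^{1/2}(\rho\bar\varepsilon)^{-1/4}+m^{1/3}\big)$. Substituting these estimates gives (7). ∎
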